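\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{On two-sided estimates for the mean square $q$-norm of a uniform random vector on the sphere and a weighted Poincar\'e inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the mean square $q$-norm of a uniform random point of the unit Euclidean sphere in $\RR^n$, $n\geqslant55$, with an explicit relative error $O(\ln^{-2}n)$, uniformly in $2\leqslant q\leqslant\infty$. The same quantity gives the best constant in the spherical Poincar\'e inequality weighted by the squared $q$-norm, up to a factor $1+O(\ln^{-3}n)$. For $q=\infty$ the order $\ln^{-3}n$ is exact.

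Bibliography: 17 titles.
\end{abstract}

\section{Introduction}

Let $e\in RS_2^n(1)$, that is, let $e$ be a uniform random point of the unit Euclidean sphere in $\RR^n$. For $2\leqslant q\leqslant\infty$ define $\kappa=\kappa(n,q)$ by
$$
\E\|e\|_q^2=\kappa\, n^{\frac2q-1}.
$$
This number enters the convergence rates of directional search~\cite{ACDS} and of gradient-free methods~\cite{Shamir} in non-Euclidean geometries. Gorbunov, Vorontsova and Gasnikov~\cite{GVG} proved in 2018 that, for $n\geqslant8$ and $s\in\RR^n$,
\begin{equation}\label{old}
\begin{gathered}
\kappa\leqslant\min\{q-1,\,16\ln n-8\},\\
\E[\langle s,e\rangle^2\|e\|_q^2]\leqslant\sqrt3\,\|s\|_2^2\min\{2q-1,\,32\ln n-8\}\,n^{\frac2q-2}.
\end{gathered}
\end{equation}
We study the exact size of both left-hand sides, and we replace $\langle s,e\rangle$ by an arbitrary centred Lipschitz function.

Most earlier results are stated for a standard Gaussian vector $\xi$. The order $\kappa\asymp\min\{q,\ln n\}$ goes back to 1990~\cite{SZ}. Limit laws for $q$-norms of independent samples with growing $q$ were found in 2001--2010 in~\cite{Schlather,Bogachev,Janssen}, and related finite-size corrections in the random energy model were computed in~\cite{CD}. In 2012 the mean of $\|\xi\|_\infty$ was located with relative error $O(\ln^{-2}n)$ in~\cite{BT}. The order of $\Var\|\xi\|_q$ was determined in 2015--2017 in~\cite{PVZ,LT}. The paper~\cite{LT} exhibits a transition near $q=2\ln n$ and compares $\|\xi\|_q^q$ with a truncated moment up to constant factors. Near the transition this corresponds to a relative accuracy $O(1/\ln n)$ for the norm. In 2026 an approximation with relative error $O(\ln\ln n/\ln n)$ was obtained for $q\geqslant c\ln n$ in~\cite[Theorem~E]{PT}; it holds on a whole random subspace, a question not considered here. For Lipschitz functions, an analogue of the second inequality in~\eqref{old}, with an unspecified numerical constant, was proved in 2015 in~\cite{Shamir}.

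Our main results are Theorems~\ref{main} and~\ref{nonlinear}. Theorem~\ref{main} replaces both constants in~\eqref{old} by $\min\{1+(q-2)/\ee,\,2\ln n\}$, where $\ee=2.718\ldots$ and the coefficients $1/\ee$ and $2$ are optimal. This part is elementary. The principal part is a two-sided estimate in finite dimension, which for $n\geqslant55$ determines $\ln\kappa$ to within $14/(\ln n\,(\ln n-4))$ for every $q\geqslant 2$, including the transition range. Theorem~\ref{closed} deduces a single formula for $\kappa$ whose additive error tends to zero uniformly in $q\geqslant2$. Theorem~\ref{nonlinear} shows that passing from linear to Lipschitz functions costs a factor $1+O(\ln^{-3}n)$, and that this order is attained at $q=\infty$.

\section{Problem statement and formulation of the results}

Let $\xi=(\xi_1,\dots,\xi_n)$ be a standard Gaussian vector. Its direction is distributed as $e$ and is independent of its length. Hence
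\begin{equation}\label{polar}
\E\|\xi\|_q^2=n\,\E\|e\|_q^2,\qquad \E\|\xi\|_q^4=n(n+2)\,\E\|e\|_q^4 .
\end{equation}
We first describe the difficulty informally. For small $q$ the sum $\sum|\xi_i|^q$ is close to its mean, so $\kappa$ is close to $\mu_q^{2/q}$, where
$$
\mu_q=\E|\xi_1|^q=2^{q/2}\,\Gamma\big(\tfrac{q+1}2\big)/\sqrt\pi .
$$
Beyond $q\approx2\ln n$ a few terms dominate the sum, and this approximation fails. To cross the transition we multiply the terms by independent factors which turn the sum into a maximum. This is the familiar max-stability device, see e.g.~\cite{Andoni}. We then use R\'enyi's representation of the maximum, as was done for $q=\infty$ in~\cite{BT}. The point is that the resulting quantile function is both convex and log-concave, so that it can be bounded from either side by a tangent.

The following notation is used throughout. Put $\theta=2/q$, with $\theta=0$ for $q=\infty$. Let $H_n=\sum_{i\leqslant n}1/i$, let $\gamma$ be Euler's constant, and let $\cE,\cE_1,\cE_2,\dots$ be independent standard exponential variables, independent of $\xi$. For $x>0$ set
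$$
T_\theta(x)=\PP\{\xi_1^2>x\,\cE^\theta\}.
$$
Thus $T_0(x)=\PP\{\xi_1^2>x\}$, and $T_\theta(x)=1-\E\exp(-|\xi_1|^qx^{-q/2})$ for finite $q$. For $y>0$ let $x_\theta(y)$ be the solution of $T_\theta(x)=\ee^{-y}$, and put
$$
b=x_\theta(H_n),\qquad \tau=x_0(H_n),\qquad a=\frac2q+\frac2\tau .
$$
The relation $T_0(x)\sim\sqrt{2/(\pi x)}\,\ee^{-x/2}$, $x\to\infty$, gives $\tau=2\ln n-\ln\ln n+O(1)$. Finally, for $0\leqslant t<1$ let
$$
R(t)=\ee^{-\gamma t}\,\Gamma(1-t)=\prod_{i=1}^\infty\frac{\ee^{-t/i}}{1-t/i}.
$$
Each factor is at least $1$ and increases with $t$, and
\begin{equation}\label{R}
\ln R(t)=\sum_{j\geqslant2}\frac{\zeta(j)}{j}\,t^j\leqslant\frac{\pi^2t^2}{12(1-t)} .
\end{equation}

We need four lemmas. The first is a standard consequence of symmetry.

\begin{lemma}\label{sym}
Let $W$ be an integrable function on the sphere, invariant under permutations and sign changes of the coordinates. Then $\E[\langle s,e\rangle\langle s',e\rangle W(e)]=\frac1n\langle s,s'\rangle\,\E W(e)$ for all $s,s'\in\RR^n$.
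\end{lemma}

\begin{proof}
A sign change shows that $\E[e_ie_jW]=0$ for $i\ne j$. The $n$ numbers $\E[e_i^2W]$ are equal, and their sum is $\E W$.
\end{proof}

\begin{lemma}\label{mom}
For $2\leqslant q<\infty$ we have $q/\ee\leqslant\mu_q^{2/q}\leqslant1+(q-2)/\ee$ and $\mu_{2q}\leqslant2^q\mu_q^2$.
\end{lemma}

\begin{proof}
Put $J(q)=2\ln\mu_q-q\ln(q/\ee)$ and $I(q)=q\ln(1+c/q)$, where $c=\ee-2$. The first assertion says that $0\leqslant J\leqslant I$. We have $J(2)=I(2)=2\ln(\ee/2)>0$. By Gauss's integral for the digamma function $\psi$,
$$
J'(q)=\psi\Big(\frac{q+1}2\Big)-\ln\frac q2=\int_0^\infty\Big(\frac1t-\frac1{2\sinh(t/2)}\Big)\ee^{-qt/2}\,dt .
$$
Since $1\geqslant u/\sinh u\geqslant \ee^{-u^2/6}\geqslant1-u^2/6$, the bracket lies in $[0,t/24]$. Therefore $0\leqslant J'(q)\leqslant1/(6q^2)$. On the other hand,
$$
q^2I'(q)=c^2\int_0^1\frac{t\,dt}{(1+ct/q)^2}
$$
increases with $q$, and at $q=2$ it equals $4(2/\ee-\ln2)=0.170\ldots>1/6$. Hence $0\leqslant J'\leqslant I'$, which proves the first assertion.

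By the duplication formula, with $z=(q+1)/2$,
$$
\frac{\mu_{2q}}{2^q\mu_q^2}=\frac{\Gamma(z-\frac14)\,\Gamma(z+\frac14)}{\sqrt2\,\Gamma(z)^2}.
$$
This expression decreases in $z$ because $\psi$ is concave, and it equals $3/4$ at $q=2$.
\end{proof}

\begin{lemma}\label{quant}
Let $0\leqslant\theta<1$. The function $x_\theta$ is smooth, increasing and convex on $(0,\infty)$, the function $\ln x_\theta$ is concave, and
\begin{equation}\label{slope}
(\ln x_\theta)'(y)\leqslant\theta+\frac2{x_0(y)} .
\end{equation}
\end{lemma}

\begin{proof}
Polar coordinates for a pair of independent standard normal variables give
\begin{equation}\label{craig}
T_0(x)=\frac2\pi\int_0^{\pi/2}\exp\Big(-\frac{x}{2\sin^2\varphi}\Big)d\varphi,\qquad\text{so that}\qquad -T_0'\geqslant\tfrac12T_0 .
\end{equation}
Thus $T_\theta(x)=\E\,T_0(x\cE^\theta)$ is the Laplace transform of a probability measure on $(0,\infty)$. It is smooth, strictly decreasing and log-convex. So $-\ln T_\theta$ is increasing and concave, and its inverse $x_\theta$ is increasing and convex.

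The densities of $\ln\xi_1^2$ and $\ln\cE$ are proportional to $\exp(v/2-\ee^v/2)$ and $\exp(v-\ee^v)$, which are log-concave. Convolutions and tail functions of log-concave densities are log-concave~\cite{Prekopa}. Applied to $\ln\xi_1^2-\theta\ln\cE$, this shows that
\begin{equation}\label{lc}
v\mapsto-\ln T_\theta(\ee^v)\quad\text{is increasing and convex.}
\end{equation}
Its inverse $\ln x_\theta$ is therefore concave.

To prove~\eqref{slope}, fix $y$ and put $x=x_\theta(y)$ and $p=-xT_\theta'(x)/T_\theta(x)=1/(\ln x_\theta)'(y)$. Let $\E^*$ denote integration in $z>0$ against the probability density $T_0(xz^\theta)\ee^{-z}/T_\theta(x)$. Differentiation under the integral sign and~\eqref{craig} give
$$
p\geqslant\tfrac x2\,\E^*z^\theta .
$$
Integration by parts gives
$$
\int_0^\infty T_0(xz^\theta)(1-z)\ee^{-z}dz=\int_0^\infty T_0(xz^\theta)\,d(z\ee^{-z})=-\theta xT_\theta'(x),
$$
that is, $\E^*z=1-\theta p$. Let $c=\Gamma(1+\theta)$. The function $z^\theta-cz$ has zero integral against $\ee^{-z}$ and changes sign once, from plus to minus. Since $T_0(xz^\theta)$ is nonincreasing in $z$, it follows that $\E^*z^\theta\geqslant c\,\E^*z$. Finally, $T_0$ is convex, so $\ee^{-y}=\E\,T_0(x\cE^\theta)\geqslant T_0(cx)$, which means $cx\geqslant x_0(y)$. Together these facts give $p\geqslant\frac12x_0(y)(1-\theta p)$, which is~\eqref{slope}.
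\end{proof}

Since $x_0$ is convex and $x_0(0+)=0$, the ratio $x_0(y)/y$ is nondecreasing. Also $T_0(2)=0.157\ldots>\ee^{-2}$, so $x_0(2)>2$. Consequently
\begin{equation}\label{tau}
x_0'(y)\geqslant\frac{x_0(y)}y>1\quad\text{for }y\geqslant2,\qquad\text{and}\qquad \tau>H_n>\ln n\quad\text{for }n\geqslant8 .
\end{equation}

\begin{lemma}\label{sand}
If $k\geqslant1$ and $ka<1$, then
$$
b^k\leqslant\Gamma(1-k\theta)\,\E\|\xi\|_q^{2k}\leqslant b^kR(ka).
$$
\end{lemma}

\begin{proof}
Let $M=\max_{i\leqslant n}\xi_i^2\cE_i^{-\theta}$. For finite $q$,
$$
\PP\{M\leqslant x\mid\xi\}=\exp\big(-\|\xi\|_q^q\,x^{-q/2}\big)=\PP\{\|\xi\|_q^2\,\cE^{-\theta}\leqslant x\mid\xi\}.
$$
Hence $\E M^k=\Gamma(1-k\theta)\,\E\|\xi\|_q^{2k}$. For $q=\infty$ this identity is trivial.

Each variable $\xi_i^2\cE_i^{-\theta}$ is distributed as $x_\theta(\cE)$. Therefore $M$ is distributed as $x_\theta(\eta)$, where $\eta=\max_{i\leqslant n}\cE_i$. By R\'enyi's representation, $\eta$ is distributed as $\sum_{i\leqslant n}\cE_i/i$, so $\E\eta=H_n$. The function $x_\theta^k$ is convex, and Jensen's inequality gives $\E M^k\geqslant b^k$.

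By Lemma~\ref{quant}, $x_\theta(y)\leqslant b\exp(a_0(y-H_n))$ for all $y>0$, where $0<a_0=(\ln x_\theta)'(H_n)\leqslant a$. Thus
\[
\E M^k\leqslant b^k\,\E\,\ee^{ka_0(\eta-H_n)}=b^k\prod_{i=1}^n\frac{\ee^{-ka_0/i}}{1-ka_0/i}\leqslant b^kR(ka).\qedhere
\]
\end{proof}

\begin{theorem}\label{main}
Let $e\in RS_2^n(1)$, $n\geqslant8$, $2\leqslant q\leqslant\infty$ and $s\in\RR^n$. Then
\begin{equation}\label{simple}
\E[\langle s,e\rangle^2\|e\|_q^2]=\kappa\,\|s\|_2^2\,n^{\frac2q-2},\qquad
\kappa\leqslant\min\Big\{1+\frac{q-2}{\ee},\ 2\ln n\Big\},
\end{equation}
and neither of the coefficients $1/\ee$ and $2$ can be replaced by a smaller absolute constant. Moreover,
\begin{align}
\frac{\mu_q^{2/q}}{1+2^q/n}\leqslant{}&\kappa\leqslant\mu_q^{2/q}&&\text{if }q<\infty,\label{small}\\
\frac{b\,n^{-2/q}}{\Gamma(1-2/q)}\leqslant{}&\kappa\leqslant\frac{b\,n^{-2/q}}{\Gamma(1-2/q)}\,R(a)&&\text{if }a<1.\label{large}
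\end{align}
In particular, let $n\geqslant55$, and put $K=\mu_q^{2/q}$ for $q\leqslant\ln n$ and $K=b\,n^{-2/q}/\Gamma(1-2/q)$ for $q>\ln n$. Then
\begin{equation}\label{uniform}
\Big|\ln\frac\kappa K\Big|\leqslant\frac{14}{\ln n\,(\ln n-4)},\qquad 2\leqslant q\leqslant\infty .
\end{equation}
\end{theorem}

\begin{proof}
The equality in~\eqref{simple} is Lemma~\ref{sym} with $W=\|e\|_q^2$. By~\eqref{polar}, $\kappa=n^{-\theta}\E\|\xi\|_q^2$, so~\eqref{large} is Lemma~\ref{sand} with $k=1$.

For finite $q$ put $S=(n\mu_q)^{-1}\sum_i|\xi_i|^q$. Then $\kappa=\mu_q^\theta\,\E S^\theta$ and $\E S=1$. Lemma~\ref{mom}, Jensen's inequality and the log-convexity of $t\mapsto\E S^t$ at the points $\theta,1,2$ give
\begin{equation}\label{S}
\E S^2\leqslant1+2^q/n,\qquad (\E S^2)^{\theta-1}\leqslant\E S^\theta\leqslant1 .
\end{equation}
This proves~\eqref{small}. By Lemma~\ref{mom} it also proves $\kappa\leqslant1+(q-2)/\ee$.

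Next, for every $x>0$,
$$
\kappa\leqslant\E\max_i\xi_i^2\leqslant x+n\int_x^\infty T_0(u)\,du .
$$
Take $x=\frac94+2\ln\frac n8$. By~\eqref{craig}, $T_0(u+v)\leqslant\ee^{-v/2}T_0(u)$ for $v\geqslant0$. So the last term is at most
$$
8\int_{9/4}^\infty T_0(u)\,du=8\Big(\frac{3\,\ee^{-9/8}}{\sqrt{2\pi}}-\frac54\,T_0\Big(\frac94\Big)\Big)<8\,(0.389-0.167)<1.8 .
$$
Since $\frac94+1.8<2\ln8$, we obtain $\kappa\leqslant2\ln n$.

For fixed $q$ and $n\to\infty$, \eqref{small} gives $\kappa\to\mu_q^{2/q}\geqslant q/\ee$. As $q$ is arbitrary, the coefficient $1/\ee$ cannot be decreased. For $q=\infty$, \eqref{large} gives $\kappa\geqslant\tau\sim2\ln n$, so the coefficient $2$ cannot be decreased.

It remains to prove~\eqref{uniform}. If $q\leqslant\ln n$, then $2^q/n\leqslant n^{-0.3}\leqslant7/\ln^2n$, and we apply~\eqref{small}. If $q>\ln n$, then $a<4/\ln n<1$ by~\eqref{tau}. In this case we apply \eqref{large} and~\eqref{R}, noting that $4\pi^2/3<14$.
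\end{proof}

The number $b$ is the root of a one-dimensional monotone equation. At the price of a larger error it can be eliminated, leaving only the Gaussian quantile $\tau$. The truncated moment below is of the kind used in~\cite{LT}. Corrections involving $\ln\Gamma$ are to be expected from the stable limit laws in~\cite{Bogachev,Janssen} and from the random energy model~\cite{CD}. What is added here is one formula for the expectation that holds uniformly in $q$.

\begin{theorem}\label{closed}
Let $A=\big(\E\min\{|\xi_1|,\sqrt\tau\}^q\big)^{2/q}$, with $A=\tau$ for $q=\infty$. Let $\beta=\max\{0,\,1-\tau/q\}$ and $\omega(\beta)=\ln\Gamma(1+\beta)-\beta\ln\beta$, with $\omega(0)=0$. Then
$$
\sup_{2\leqslant q\leqslant\infty}\big|\kappa-A-2n^{-2/q}\,\omega(\beta)\big|\to0\qquad\text{as }n\to\infty .
$$
\end{theorem}

\begin{proof}
For $q=\infty$ we have $\omega(\beta)=\omega(1)=0$, and $\kappa=\tau+O(1/\tau)$ by~\eqref{large}. For $q\leqslant\ln n$ we have $\beta=0$. The Cauchy--Schwarz inequality and Lemma~\ref{mom} then give
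$$
1\geqslant\frac{A^{q/2}}{\mu_q}\geqslant1-\frac{\sqrt{\mu_{2q}T_0(\tau)}}{\mu_q}\geqslant1-n^{-0.15}.
$$
Together with~\eqref{small}, this shows that both $A$ and $\kappa$ equal $\mu_q^{2/q}+O(n^{-0.15}\ln n)$.

Now let $\ln n<q=q_n<\infty$. The ratio $\tau/q=\theta\tau/2$ is bounded, so it suffices to consider subsequences along which it has a limit $\alpha$. Put $N=\ee^{H_n}=n\,\ee^{\gamma+O(1/n)}$. We have $\Gamma(1-\theta)=\ee^{\gamma\theta+O(\theta^2)}$ and $\kappa\leqslant2\ln n$, so~\eqref{uniform} yields
\begin{equation}\label{kb}
\kappa=N^{-\theta}b+o(1).
\end{equation}
Define
$$
U(z)=NT_0(\tau z^\theta),\qquad D=\int_0^1U(z)\,dz=N\,\E\min\{(\xi_1^2/\tau)^{q/2},1\}.
$$
Then $A=N^{-\theta}\tau D^\theta$. The asymptotics of $T_0$ show that, for fixed $v\in\RR$ and $z>0$,
\begin{equation}\label{point}
NT_0\big((\tau+2v)z^\theta\big)\to\ee^{-v}z^{-\alpha}.
\end{equation}
The tangent at $\ln\tau$ to the convex function in~\eqref{lc}, taken for $T_0$, gives
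\begin{equation}\label{dom}
NT_0(x)\leqslant(x/\tau)^{-p_0}\quad\text{for all }x>0,\qquad p_0=-\frac{\tau T_0'(\tau)}{T_0(\tau)}\sim\frac\tau2 .
\end{equation}
In particular, $\theta p_0\to\alpha$.

Suppose first that $\alpha<1$. By~\eqref{point}, \eqref{dom} and dominated convergence,
$$
D\to\frac1{1-\alpha},\qquad NT_\theta(\tau+2v)=\int_0^\infty NT_0\big((\tau+2v)z^\theta\big)\ee^{-z}dz\to\ee^{-v}\,\Gamma(1-\alpha).
$$
Since $T_\theta$ decreases and $NT_\theta(b)=1$, we get $b=\tau+2\ln\Gamma(1-\alpha)+o(1)$. Also $\tau D^\theta=\tau-2\alpha\ln(1-\alpha)+o(1)$. Hence $b-\tau D^\theta\to2\omega(1-\alpha)$. The claim now follows from~\eqref{kb}, because $\beta\to1-\alpha$ and $N^{-\theta}-n^{-\theta}\to0$.

Suppose now that $\alpha\geqslant1$. Then $\omega(\beta)\to0$, and $D\to\infty$ by Fatou's lemma. For fixed $\lambda>0$ a change of variables gives
$$
NT_\theta\big(\tau(\lambda D)^\theta\big)=\frac1{\lambda D}\int_0^\infty U(z)\,\ee^{-z/(\lambda D)}dz .
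$$
The integral over $(0,1)$ equals $D(1+o(1))$. By~\eqref{dom}, $U(z)\leqslant z^{-1/2}$ for $z\geqslant1$ and large $n$, so the integral over $(1,\infty)$ is at most $\sqrt{\pi\lambda D}=o(D)$. Thus the left-hand side tends to $1/\lambda$, and by monotonicity $b=\tau D^\theta(1+o(1))^\theta$. Since $A\theta\leqslant\tau\theta=O(1)$, we conclude that $N^{-\theta}b=A+o(1)$. It remains to apply~\eqref{kb}.
\end{proof}

We turn to nonlinear functions. Let $\nabla_S$ denote the gradient along the sphere. Let $\Lambda(n,q)$ be the least constant such that every Lipschitz function $f$ on the sphere satisfies
\begin{equation}\label{wp}
\E\big[(f(e)-\E f(e))^2\,\|e\|_q^2\big]\leqslant\Lambda(n,q)\,\kappa\,n^{\frac2q-1}\,\cD(f),\qquad
\cD(f)=\frac{\E\|\nabla_Sf(e)\|_2^2}{n-1}.
\end{equation}
For $f=\langle s,\cdot\rangle$ we have $\cD(f)=\|s\|_2^2/n$. By~\eqref{simple}, such functions give equality in~\eqref{wp} with $1$ in place of $\Lambda$. Thus $\Lambda\geqslant1$, and $\Lambda$ measures the loss caused by nonlinearity.

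\begin{theorem}\label{nonlinear}
There are absolute constants $C,c,n_0>0$ with the following properties. Let $n\geqslant8$, $2\leqslant q\leqslant\infty$ and $d=(n-1)\,\E\|e\|_q^2$. Then
$$
1\leqslant\Lambda(n,q)\leqslant\min\Big\{\Big(1+\frac2{\sqrt d}\Big)^2,\ 1+\frac C{\ln^3n}\Big\}.
$$
If $n\geqslant n_0$, then $\Lambda(n,\infty)\geqslant1+c/\ln^3n$.
\end{theorem}

\begin{proof}
We use three classical facts about the uniform measure on the sphere.
\begin{itemize}
\item[(a)] If $f=\sum_jf_j$ is the expansion in spherical harmonics, then $\cD(f)=\sum_j\lambda_j\E f_j^2$, where $\lambda_j=j(j+n-2)/(n-1)\geqslant j$. In particular, $\Var f\leqslant\cD(f)$.
\item[(b)] $\Ent(f^2):=\E[f^2\ln f^2]-\E f^2\ln\E f^2\leqslant2\cD(f)$; see~\cite{MW}.
\item[(c)] A spherical harmonic $Y$ of degree $j\leqslant n$ satisfies $\|Y\|_{L_4}\leqslant3^{\lambda_j/2}\|Y\|_{L_2}\leqslant3^j\|Y\|_{L_2}$. This is the hypercontractivity that follows from~(b) by Gross's theorem~\cite{Gross}.
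\end{itemize}
Put $w=\|e\|_q^2/\E\|e\|_q^2$, $V=w-1$ and $\sigma^2=\E V^2$. The $q$-norm is $1$-Lipschitz and dominates the $\infty$-norm. Using \eqref{large} with $q=\infty$ and~\eqref{tau}, we therefore have
\begin{equation}\label{grad}
\frac{\|\nabla_Sw\|_2^2}{n-1}\leqslant\frac{4w}d\quad\text{a.e.},\qquad d\geqslant\frac{n-1}n\,\tau\geqslant\frac78\ln n .
\end{equation}
Below, $C$ and $c$ denote positive absolute constants whose values may change.

\emph{Step 1: the first upper bound.} We use Herbst's argument for the square of a Lipschitz function, in the spirit of~\cite{AMS}. Let $\phi(t)=\ln\E\,\ee^{tw}$. Fact~(b) for $\ee^{tw/2}$ and~\eqref{grad} give $t\phi'-\phi\leqslant2t^2\phi'/d$, that is, $(\phi/t)'\leqslant2\phi'/d$. Integrating from $0$, where $\phi(t)/t\to1$, we get $\phi(t)/t\leqslant(1-2t/d)^{-1}$ for $0<t<d/2$.

For any Lipschitz function $h$, the entropy inequality states that $t\,\E[h^2w]\leqslant\Ent(h^2)+\phi(t)\,\E h^2$. Apply~(b) and put $t=ud/2$ to obtain
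\begin{equation}\label{herbst}
\E[h^2w]\leqslant\inf_{0<u<1}\Big(\frac{4\cD(h)}{ud}+\frac{\E h^2}{1-u}\Big)=\Big(\sqrt{\E h^2}+2\sqrt{\cD(h)/d}\Big)^2 .
\end{equation}
With $h=f-\E f$ and~(a), this gives $\Lambda\leqslant(1+2/\sqrt d)^2$. In particular $\Lambda$ is bounded, so from now on we may assume that $n$ is large.

\emph{Step 2: the variance of the weight.} By~\eqref{polar},
\begin{equation}\label{sig}
1+\sigma^2=\frac n{n+2}\cdot\frac{\E\|\xi\|_q^4}{(\E\|\xi\|_q^2)^2}.
\end{equation}
If $q\leqslant\ln n$, then~\eqref{S} and $\E S^{2\theta}\leqslant(\E S^2)^\theta$ give $1+\sigma^2\leqslant(\E S^2)^2$, whence $\sigma^2\leqslant3n^{-0.3}$. If $q>\ln n$, then Lemma~\ref{sand} with $k=1,2$ and the inequality $\Gamma(1-\theta)^2\leqslant\Gamma(1-2\theta)$ give $1+\sigma^2\leqslant R(2a)$. In both cases $\sigma\leqslant C/\ln n$, in agreement with the variance estimates of~\cite{LT}.

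\emph{Step 3: the low harmonics of the weight.} Let $m=\lfloor\frac1{10}\ln n\rfloor$. Write $V=V'+V''$, where $V'$ is the sum of the harmonics of $V$ of degrees $1,\dots,m$. We claim that
\begin{equation}\label{low}
\|V'\|_{L_2}\leqslant Cn^{-1/8}.
\end{equation}
For $q\leqslant\ln n$ this follows from Step~2. Let $q>\ln n\geqslant4$ and $F(x)=\|x\|_q^2$. Let $P$ be a homogeneous harmonic polynomial of degree $j\in[1,m]$ with $\E P(e)^2=1$. Splitting the gradients into spherical and radial parts and using Green's formula on the sphere, we find
$$
\E\langle\nabla F,\nabla P\rangle=j(j+n)\,\E[FP],\qquad \E\|\nabla P\|_2^2=j(2j+n-2)\leqslant2j(j+n).
$$
The exponent $q'$ conjugate to $q$ is at most $4/3$, so $\|\nabla F\|_{4/3}\leqslant\|\nabla F\|_{q'}\leqslant2\sqrt F$ almost everywhere. By symmetry and Jensen's inequality, $\|\partial_iF\|_{L_{4/3}}\leqslant2n^{-3/4}\sqrt{\E F}$ for each $i$. The polynomials $\partial_iP$ are harmonic of degree $j-1$. H\"older's inequality and~(c) therefore give
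$$
j(j+n)\,|\E[FP]|\leqslant2n^{-3/4}\sqrt{\E F}\;3^j\sum_{i=1}^n\|\partial_iP\|_{L_2}\leqslant2n^{-1/4}\sqrt{\E F}\;3^j\sqrt{2j(j+n)} .
$$
Since $\E F\geqslant1/n$, it follows that $|\E[VP]|=|\E[FP]|/\E F\leqslant3^{j+1}n^{-1/4}$. This bounds the $L_2$ norm of the $j$th harmonic of $V$. Summing over $j\leqslant m$ and using $3^m\leqslant n^{0.11}$, we obtain~\eqref{low}.

\emph{Step 4: the second upper bound.} Let $\E f=0$. Write $f=\ell+h$, where $\ell$ is linear and $h$ contains only harmonics of degree at least $2$. By~(a), $\cD(f)=\E\ell^2+\cD(h)$ and $\E h^2\leqslant\cD(h)/2$. Hence \eqref{herbst} and~\eqref{grad} give $\E[h^2w]\leqslant\frac34\cD(h)$ for large $n$.

Projections onto harmonics commute with orthogonal maps, so $V'$ and $V''$ are invariant under permutations and sign changes. By Lemma~\ref{sym},
$$
\E[\ell^2w]=\E\ell^2,\qquad\|\ell V'\|_{L_2}=\|\ell\|_{L_2}\|V'\|_{L_2},\qquad\|\ell V''\|_{L_2}\leqslant\|\ell\|_{L_2}\,\sigma .
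$$
The function $V''$ is orthogonal to all polynomials of degree at most $m$, so $\ell V''$ is orthogonal to all harmonics of degree less than $m$. By~(a), the part of $h$ of degree at least $m$ has squared $L_2$ norm at most $\cD(h)/m$. Consequently
$$
|\E[\ell hw]|=|\E[\ell hV]|\leqslant\delta\sqrt{\E\ell^2\,\cD(h)},\qquad \delta=\|V'\|_{L_2}+\frac\sigma{\sqrt m}\leqslant\frac C{\ln^{3/2}n}.
$$
It follows that
$$
\E[f^2w]\leqslant\E\ell^2+2\delta\sqrt{\E\ell^2\,\cD(h)}+\tfrac34\cD(h)\leqslant(1+4\delta^2)\,\E\ell^2+\cD(h)\leqslant(1+4\delta^2)\,\cD(f).
$$
Thus $\Lambda\leqslant1+C/\ln^3n$.

\emph{Step 5: the lower bound.} Let $q=\infty$. As in Lemma~\ref{sand}, $\|\xi\|_\infty^2$ is distributed as $x_0(\eta)$. The probabilities of the events $\{\eta\leqslant\ln n\}$ and $\{\eta\geqslant\ln n+1\}$ tend to the positive limits $\ee^{-1}$ and $1-\exp(-1/\ee)$. By~\eqref{tau}, the values of $x_0(\eta)$ on these two events differ by at least $1$. Hence $\Var\|\xi\|_\infty^2\geqslant c$. Since $\E\|\xi\|_\infty^2\leqslant2\ln n$, \eqref{sig} gives $\sigma^2\geqslant c/\ln^2n$ for large $n$.

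Take $\ell=\sqrt n\,e_1$ and $f=\ell+\varepsilon\ell V$ with $\varepsilon>0$. This function is odd, so $\E f=0$. By Lemma~\ref{sym}, $\ell V$ is orthogonal to linear functions, and
$$
\E[f^2w]=\E[(1+\varepsilon V)^2w]\geqslant1+2\varepsilon\sigma^2,\qquad\cD(f)=1+\varepsilon^2\cD(\ell V).
$$
We have $\|\nabla_S\ell\|_2^2=n-\ell^2$, and $\sigma^2\leqslant\cD(w)\leqslant4/d$ by (a) and~\eqref{grad}. Using Lemma~\ref{sym} and~\eqref{grad} again,
$$
\cD(\ell V)\leqslant\frac2{n-1}\,\E\big[(n-\ell^2)V^2+\ell^2\|\nabla_Sw\|_2^2\big]\leqslant2\sigma^2+\frac8d\leqslant\frac{16}d .
$$
Choose $\varepsilon=d\sigma^2/16$ and put $z=d\sigma^4/16$. Then $\Lambda(n,\infty)\geqslant(1+2z)/(1+z)$. Since $z\geqslant c/\ln^3n$, the theorem follows.
\end{proof}

As a consequence, the unspecified constant in the second-moment bound of~\cite{Shamir} for the two-point gradient estimator can be replaced, for $q$-norms, by an asymptotically exact one.

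\begin{corollary}
Let $n\geqslant8$, $2\leqslant q\leqslant\infty$, $x\in\RR^n$ and $t>0$. Let $\Psi:\RR^n\to\RR$ be $L$-Lipschitz in the Euclidean norm. Then
$$
\E\Big\|\frac n{2t}\big(\Psi(x+te)-\Psi(x-te)\big)e\Big\|_q^2\leqslant\Big(1+\frac{C'}{\ln^3n}\Big)\kappa\,n^{2/q}L^2,
$$
where $C'$ is an absolute constant. For a linear function with Lipschitz constant exactly $L$, the left-hand side equals $\kappa\,n^{2/q}L^2$.
\end{corollary}

\begin{proof}
The function $f(e)=(\Psi(x+te)-\Psi(x-te))/(2t)$ is odd and $L$-Lipschitz. Hence $\E f=0$ and $\cD(f)\leqslant L^2/(n-1)$. Apply Theorem~\ref{nonlinear} and absorb the factor $n/(n-1)$ into $C'$. The linear case is~\eqref{simple}.
\end{proof}

\section{Numerical comparison of the constants}

We compare the estimates for $q=\infty$ and $10\leqslant n\leqslant10^5$, the setting of the experiments in~\cite{GVG}. No simulation is involved. By Theorem~\ref{main}, the best constant in each inequality of~\eqref{old} is $\kappa$, and
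$$
\tau\leqslant\kappa(n,\infty)\leqslant\min\{\tau R(2/\tau),\ 2\ln n\}.
$$
The last column of the table evaluates these bounds, rounded outwards.

\begin{center}
\begin{tabular}{c|c|c|c}
$n$ & $16\ln n-8$ & $\sqrt3\,(32\ln n-8)$ & interval containing $\kappa(n,\infty)$\\ \hline
$10$ & $28.8$ & $113.8$ & $[3.72,\ 4.61]$\\
$10^3$ & $102.5$ & $369.0$ & $[11.89,\ 12.21]$\\
$10^5$ & $176.2$ & $624.3$ & $[20.61,\ 20.79]$
\end{tabular}
\end{center}

At $n=10^5$ the constant is determined to within one per cent, and the two bounds in~\eqref{old} are reduced by factors of about $8.5$ and $30$. The constants $C$, $c$ and $n_0$ in Theorem~\ref{nonlinear} have not been optimized. In moderate dimensions one should use the explicit bound $(1+2/\sqrt d)^2$ from that theorem.

\begin{thebibliography}{99}

\bibitem{ACDS}
E.\,A.~Vorontsova, A.\,V.~Gasnikov, E.\,A.~Gorbunov.
Accelerated directional search with non-Euclidean prox-structure~// arXiv:1710.00162.

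\bibitem{Shamir}
O.~Shamir.
An optimal algorithm for bandit and zero-order convex optimization with two-point feedback~// J. Mach. Learn. Res. 2017. Vol.~18. P.~1--11. arXiv:1507.08752.

\bibitem{GVG}
E.\,A.~Gorbunov, E.\,A.~Vorontsova, A.\,V.~Gasnikov.
On the upper bound for the expectation of the norm of a vector uniformly distributed on the sphere and the phenomenon of concentration of uniform measure on the sphere~// arXiv:1804.03722.

\bibitem{SZ}
G.~Schechtman, J.~Zinn.
On the volume of the intersection of two $L_p^n$ balls~// Proc. Amer. Math. Soc. 1990. Vol.~110. P.~217--224.

\bibitem{Schlather}
M.~Schlather.
Limit distributions of norms of vectors of positive i.i.d. random variables~// Ann. Probab. 2001. Vol.~29. P.~862--881.

\bibitem{Bogachev}
L.~Bogachev.
Limit laws for norms of IID samples with Weibull tails~// J. Theoret. Probab. 2006. Vol.~19. P.~849--873.

\bibitem{Janssen}
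A.~Jan{\ss}en.
Limit laws for power sums and norms of i.i.d. samples~// Probab. Theory Related Fields. 2010. Vol.~146. P.~515--533.

\bibitem{CD}
J.~Cook, B.~Derrida.
Finite-size effects in random energy models and in the problem of polymers in a random medium~// J. Stat. Phys. 1991. Vol.~63. P.~505--539.

\bibitem{BT}
S.~Boucheron, M.~Thomas.
Concentration inequalities for order statistics~// arXiv:1207.7209.

\bibitem{PVZ}
G.~Paouris, P.~Valettas, J.~Zinn.
Random version of Dvoretzky's theorem in $\ell_p^n$~// arXiv:1510.07284.

\bibitem{LT}
A.~Lytova, K.~Tikhomirov.
The variance of the $\ell_p^n$-norm of the Gaussian vector, and Dvoretzky's theorem~// arXiv:1705.05052.

\bibitem{PT}
D.\,M.~Pellegrino, E.\,V.~Teixeira.
Sharp discretization of $L_p$ norms~// arXiv:2611.40087.

\bibitem{Andoni}
A.~Andoni.
High frequency moments via max-stability~// Proc. IEEE ICASSP. 2017.

\bibitem{Prekopa}
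A.~Pr\'ekopa.
On logarithmic concave measures and functions~// Acta Sci. Math. (Szeged). 1973. Vol.~34. P.~335--343.

\bibitem{MW}
C.\,E.~Mueller, F.\,B.~Weissler.
Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the $n$-sphere~// J. Funct. Anal. 1982. Vol.~48. P.~252--283.

\bibitem{Gross}
L.~Gross.
Logarithmic Sobolev inequalities~// Amer. J. Math. 1975. Vol.~97. P.~1061--1083.

\bibitem{AMS}
S.~Aida, T.~Masuda, I.~Shigekawa.
Logarithmic Sobolev inequalities and exponential integrability~// J. Funct. Anal. 1994. Vol.~126. P.~83--101.

\end{thebibliography}
\end{document}
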